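# Ranking Extreme Regressors from Clicks

Claude

*Autonomous unpublished manuscript*

## Abstract

XMAD@$k$, the mean of a model's $k$ largest regression errors, was proposed for choosing among extreme regressors. It is defined against true relevances, such as click probabilities, whereas logs contain only clicks. This paper asks how well *any* score computed from one model's predictions and the clicks can take its place.

Suppose that each label is shown $r$ times per test point and that a point's relevances sum to at most $s$.

1. If some candidate has error at most $\varepsilon$ at every point, then for many labels and small $\varepsilon$ the best guarantee for the selected model is $\Theta((s\varepsilon^p/k)^{1/(p+1)})$. Here $p$ is $r$ rounded up to an even number. The exponent is $2/3$ with one or two impressions and $4/5$ with three or four.
2. A simple score called XFloor attains this rate.
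3. If the candidate's error is $\varepsilon$ only on average, the best guarantee with one impression is $\Theta(\min\{1,\sqrt{s\varepsilon/k}\})$. A constant factor then requires $\Omega(1/\varepsilon)$ impressions.

The lower bounds come from pairs of models that have exactly the same joint distribution with the clicks but very different XMAD.

## 1 Introduction

**Objective**: This paper studies whether a leaderboard built from click logs can rank models by their extreme regression error, and finds the price of trying.

**Extreme regression**: Prabhu et al. [1] cast dynamic search advertising as the prediction of click probabilities for millions of queries per ad. They introduced XMAD@$k$ to measure the quality of these estimates and recommended it for tuning and model selection. Their definition takes the relevances as known. A tail query, however, may have been paired with an ad only once or twice. Substituting clicks for probabilities then fails even with one label. If the click probability is $0.4$, predicting $0$ has expected absolute error $0.4$ against a click, while predicting $0.4$ has $0.48$.

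**Scores**: One could use another score, such as a proper loss, nDCG, AUPRC, a labelwise metric or a calibration error. Each of these reads one model's predictions together with the clicks and returns a number. This paper considers all such scores at once and gives them unlimited test points. The question is: *if one candidate has error $\varepsilon$, how bad can a model be that scores at least as well?*

**Twins**: The obstruction is stronger than an inability to estimate XMAD. Squared error against the true probabilities cannot be estimated from single clicks either, yet the Brier score ranks models by it exactly. To rule out ranking, one needs a good model and a bad model *on the same instance* that no score separates. Such pairs are called twins below.

**Contributions**: This paper (a) constructs twins for every number of impressions; (b) gives scores that match the resulting lower bounds, up to absolute constants, in all parameters when $r=1$, and for every $r$ in the regimes stated in Section 3; and (c) shows that the number of impressions needed for a constant factor is logarithmic in $1/\varepsilon$ under a uniform error bound and essentially linear in $1/\varepsilon$ under an average one.

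## 2 Related Work

**Misspecified regression**: The closest result is due to Li, Han and Jun [2]. For one output, they show that squared loss and log loss can select a model with $L_1$ error of order $\sqrt\varepsilon$ when error $\varepsilon$ is available. Theorem 3.2 extends this obstruction from particular losses to every score and, for one output, gives the exact dependence on $r$. Amortila, Cao and Krishnamurthy [3] show that least squares amplifies uniform misspecification under covariate shift. Both papers escape by comparing pairs of models, as Scheffé tests do [4]. Bao and Takatsu [5] bound norm errors by the regret of a proper loss, a step that leaves open how much regret a nearly correct competitor incurs.

**Calibration**: Access to predictions and labels alone is the prediction-only model of Błasiok et al. [6]. They prove a quadratic barrier to estimating the distance to calibration, using two different instances that look alike; see also [7]. Calibrated models that are far from the true probabilities appear in [8]. These results concern estimation rather than ranking.

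**Repeated observations**: Losses with several observations per input were studied by Casalaina-Martin et al. [9]. Frongillo, Kimpara and Waggoner [10] implement polynomial divergences, including even powers of norms, through unbiased estimators. XFloor combines that device with a floor. Moment matching and polynomial approximation are standard in estimating nonsmooth functionals [11] and populations of Bernoulli parameters [12]. The additional difficulty here is that both models must share one ground truth. The use of martingales in two of the constructions is in the spirit of Pisier's work on uniform convexity [13].

## 3 Limits of Click-Based Metrics

**Notation**: Fix integers $1\le k\le s\le L$ and $r\ge1$, and let $0<\varepsilon\le1$. Put
$$\mathcal Y=\Big\{y\in[0,1]^L:\sum_l y_l\le s\Big\}.$$
An *instance* consists of a random test point $x$, relevances $y=y(x)\in\mathcal Y$, and click vectors $c^1,\dots,c^r\in\{0,1\}^L$ that, given $x$, are i.i.d. with mean $y$. A *model* is a function $f=f(x)\in\mathcal Y$. Let $\|v\|_{(k)}$ be the mean of the $k$ largest $|v_l|$, which is a norm, and write
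$$\mathrm{XMAD}(f)=\mathbb E\|f-y\|_{(k)}.$$
The symbols $c_0$ and $C$ denote positive absolute constants.

**Scores and their guarantees**: The *record* of $f$ is the joint law of $(f(x),c^1,\dots,c^r)$. A *score* $\Phi$ is any real function of the record, with lower values preferred. It may depend on $k,s,L,r,\varepsilon$. It does not see the features or the other candidates. Define
$$R^{\rm unif}_r(\varepsilon)=\inf_\Phi\ \sup\{\mathrm{XMAD}(f):\ \Phi(f)\le\Phi(g),\ \ \|g-y\|_{(k)}\le\varepsilon\text{ for all }x\},$$
where the supremum is over instances and pairs of models. Define $R^{\rm mean}_r(\varepsilon)$ in the same way under the weaker condition $\mathrm{XMAD}(g)\le\varepsilon$. Taking $f=g$ shows that both lie in $[\varepsilon,1]$.

All upper bounds below allow arbitrary dependence between the labels of a click vector. All lower bounds use independent clicks.

**Uniformly accurate candidates**: Let $p=2\lceil r/2\rceil$ and $b=\min\{k\varepsilon,1\}$, and set
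$$\Psi=\min\Big\{1,\ \ \varepsilon\Big(\frac Lk\Big)^{1/p},\ \ \Big(\frac{s\varepsilon^p}{k}\Big)^{1/(p+1)}\Big\},\qquad \Gamma=(\varepsilon b^{p-1})^{1/p}.$$

**Theorem 3.1.** *For all parameters,*
$$\Psi/34\ \le\ R^{\rm unif}_r(\varepsilon)\ \le\ 3\Psi+\Gamma .$$
*For $r=1$, also $R^{\rm unif}_1(\varepsilon)\ge\Gamma/12$, so $R^{\rm unif}_1(\varepsilon)=\Theta(\Psi+\Gamma)$.*

Note that $\Psi\ge\varepsilon$ and $\Gamma\le\min\{1,k^{1-1/p}\varepsilon\}$. The two bounds are therefore always within a factor $O(k)$. They are within a factor $136$ if $k=1$, or if $L\ge k^p$ and $\varepsilon\le s/k^{p+1}$. In these regimes an even-numbered impression gains at most a constant factor. With many labels, each odd-numbered impression improves the exponent of $\varepsilon$.

**Candidates accurate on average**: Here the exponent does not improve for any fixed $r$.

**Theorem 3.2.** *With one impression,*
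$$\tfrac1{12}\min\{1,\sqrt{s\varepsilon/k}\}\ \le\ R^{\rm mean}_1(\varepsilon)\ \le\ \min\{1,\sqrt{3s\varepsilon/k}\}.$$
*For every $r$,*
$$c_0\Big(\varepsilon+\sqrt{\frac\varepsilon r}\Big)\le R^{\rm mean}_r(\varepsilon)\le\min\Big\{\sqrt{\frac{3s\varepsilon}k},\ \ C\Big(\frac{L\varepsilon}k+\sqrt{\frac{L\varepsilon}{kr}}\Big),\ \ \varepsilon+\frac{Cs\log(2L)}r\Big\}.$$

In particular, the answer is $\Theta(\varepsilon+\sqrt{\varepsilon/r})$ when $L=O(k)$, which includes ordinary scalar regression.

**Corollary 3.3.** *Let $\Lambda=\min\{L,s/\varepsilon\}/k$ and $1\le A<1/(34\varepsilon)$.*

*(a) If $R^{\rm unif}_r(\varepsilon)\le A\varepsilon$, then $r\ge\ln\Lambda/\ln(34A)-2$. If $r\ge\ln\Lambda$, then $R^{\rm unif}_r(\varepsilon)\le(k+9)\varepsilon$.*

*(b) If $R^{\rm mean}_r(\varepsilon)\le A\varepsilon$, then $r\ge c_0^2/(A^2\varepsilon)$. If $r\ge Cs\log(2L)/\varepsilon$, then $R^{\rm mean}_r(\varepsilon)\le2\varepsilon$.*

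**Twins**: Two models on one instance are *twins* if their records coincide. Every score ties them, so the next lemma gives all the lower bounds above.

**Lemma 3.4.** *In each of the following cases there are an instance and twins $f,g$ with the stated errors.*

*(a) Any $r$: $\|g-y\|_{(k)}\le\varepsilon$ everywhere and $\mathrm{XMAD}(f)\ge\Psi/34$.*

*(b) $r=1$: $\|g-y\|_{(k)}\le\varepsilon$ everywhere and $\mathrm{XMAD}(f)\ge\Gamma/12$.*

*(c) $r=1$: $\mathrm{XMAD}(g)\le\varepsilon$ and $\mathrm{XMAD}(f)\ge\frac1{12}\min\{1,\sqrt{s\varepsilon/k}\}$.*

*(d) Any $r$: $\mathrm{XMAD}(g)\le\varepsilon$ and $\mathrm{XMAD}(f)\ge c_0\sqrt{\varepsilon/r}$.*

*In (a)–(c) the models take finitely many values. In (b), in (c), and in (a) when $\Psi>34\varepsilon$, they are perfectly calibrated: $\mathbb E[y\mid f]=f$ and $\mathbb E[y\mid g]=g$.*

All proofs are in Appendix A.

## 4 XFloor: An Optimal Score

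This section gives the scores behind the upper bounds, and then turns to finite test sets and pairwise comparisons.

### 4.1 Score Construction

The Brier score is misled by many small errors on tail labels. Take $k=s=1$, $\varepsilon\le1/2$, $n=\lfloor1/(2\varepsilon)\rfloor$ and $y=(\varepsilon\sqrt n,\varepsilon,\dots,\varepsilon)$ on $n+1$ labels. Replacing the last $n$ entries by zero costs the same Brier score as replacing the first by zero. The respective XMAD values are $\varepsilon$ and about $\sqrt{\varepsilon/2}$.

XFloor raises every prediction to a floor $\tau\ge0$ and then compares $p$-th powers of errors. Its loss is
$$\ell_\tau(f,c)=\sum_{l:\,f_l>\tau}\ \sum_{j=0}^{p-1}(-1)^j\binom pj\big(f_l^{\,p-j}-\tau^{p-j}\big)\,c^1_l\cdots c^j_l ,$$
and its score is $\mathbb E\,\ell_\tau$. Only $p-1\le r$ impressions are used. With one impression the loss is
$$\ell_\tau(f,c)=\sum_{l:\,f_l>\tau}(f_l-\tau)(f_l+\tau-2c^1_l),$$
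which has at most $s/\tau$ terms however large $L$ is.

**Theorem 4.1.** *Suppose that $\|g-y\|_{(k)}\le\varepsilon$ everywhere and $\mathbb E\,\ell_\tau(f,c)\le\mathbb E\,\ell_\tau(g,c)+k\xi^p$ with $\xi\ge0$. Then*
$$\mathrm{XMAD}(f)\le\tau+\varepsilon\Big(\frac{\min\{L,2s/\tau\}}k\Big)^{1/p}+\Gamma+\xi .$$

For $r=1$ the floor $\tau=(s\varepsilon^2/k)^{1/3}$ improves the Brier score's exponent from $1/2$ to $2/3$.

### 4.2 Scores for Average Error

**Lemma 4.2.** *Each of the three upper bounds on $R_r^{\rm mean}(\varepsilon)$ in Theorem 3.2 is achieved by the expectation of a bounded loss.*

The first loss is the Brier loss. The second is a polynomial version of the Huber loss. The third estimates XMAD itself with bias $O(s\log(2L)/r)$.

### 4.3 Finite Test Sets

Since $|\ell_\tau|\le2^ps$, Hoeffding's inequality applies. Given $M$ candidates and
$$N\ge8\cdot4^p(s/k)^2\,\xi^{-2p}\ln(2M/\alpha)$$
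i.i.d. test points, all empirical scores are within $k\xi^p/2$ of their means with probability at least $1-\alpha$. The empirical winner then satisfies the score condition of Theorem 4.1 against every candidate. This sample size does not involve $L$.

Conversely, a score tailored to each sample size cannot separate finitely valued twins with probability tending to one.

**Lemma 4.3.** *Let $f,g$ be twins taking finitely many values. There is $\gamma>0$, depending only on the instance and the twins, with the following property. For every $N$ and every real function $\Phi_N$ of a model's predictions and the clicks on $N$ i.i.d. test points, $\Pr[\Phi_N(f)\le\Phi_N(g)]\ge\gamma$.*

### 4.4 Pairwise Comparison

These losses in accuracy come from scoring each model separately. The classical Scheffé argument [4], used for regression in [2], works with one impression.

Let $v=v(x)$ equal $\operatorname{sign}(f_l-g_l)/k$ on the $k$ labels where $f$ and $g$ differ most, and zero elsewhere. Prefer $f$ when $\mathbb E\langle v,c^1-(f+g)/2\rangle\ge0$. In that case
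$$\tfrac12\mathbb E\|f-g\|_{(k)}=\mathbb E\Big\langle v,\frac{f+g}2-g\Big\rangle\le\mathbb E\langle v,y-g\rangle\le\mathrm{XMAD}(g),$$
so $\mathrm{XMAD}(f)\le3\,\mathrm{XMAD}(g)$.

The table compares the orders of the guarantees for fixed $k$ and $s$, with $L\ge s/\varepsilon$.

| Method and assumption on $g$ | $r=1,2$ | $r=3,4$ | Impressions for $O(\varepsilon)$ |
|---|---|---|---|
| Best score, average error | $\varepsilon^{1/2}$ | $\varepsilon^{1/2}$ | between $1/\varepsilon$ and $\log(2L)/\varepsilon$ |
| Best score, uniform error | $\varepsilon^{2/3}$ | $\varepsilon^{4/5}$ | $\log(1/\varepsilon)$ |
| Pairwise test, either | $\varepsilon$ | $\varepsilon$ | $1$ |

## 5 Conclusions

With few impressions, no score of predictions and clicks ranks extreme regressors by XMAD up to a constant factor. This paper determined the best possible guarantee in all parameters for one impression, and its exponent for every number of impressions.

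Two gaps remain for $r\ge2$. One is the factor of at most $O(k)$ in Theorem 3.1 outside the stated regimes. The other is the joint dependence on $s$, $L$ and $r$ in Theorem 3.2. The results are worst-case, the higher-degree losses can have large variance, and no experiments are reported.

## References

[1] Y. Prabhu, A. Kusupati, N. Gupta, M. Varma. Extreme regression for dynamic search advertising. WSDM 2020.

[2] Y. Li, H. Han, K.-S. Jun. Sign betting for misspecified regression: variance adaptivity and optimal approximation. arXiv:2610.20903.

[3] P. Amortila, T. Cao, A. Krishnamurthy. Mitigating covariate shift in misspecified regression with applications to reinforcement learning. arXiv:2401.12216.

[4] L. Devroye, G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.

[5] H. Bao, A. Takatsu. Proper losses regret at least 1/2-order. arXiv:2407.10417.

[6] J. Błasiok, P. Gopalan, L. Hu, P. Nakkiran. A unifying theory of distance from calibration. STOC 2023.

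[7] P. Gopalan, K. Stavropoulos, K. Talwar, P. Tankala. The importance of being smoothly calibrated. arXiv:2603.16015.

[8] A. Perez-Lebel, M. Le Morvan, G. Varoquaux. Beyond calibration: estimating the grouping loss of modern neural networks. arXiv:2210.16315.

[9] S. Casalaina-Martin, R. Frongillo, T. Morgan, B. Waggoner. Multi-observation elicitation. COLT 2017.

[10] R. Frongillo, D. Kimpara, B. Waggoner. Proper losses for discrete generative models. arXiv:2211.03761.

[11] O. Lepski, A. Nemirovski, V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113, 1999.

[12] K. Tian, W. Kong, G. Valiant. Learning populations of parameters. NeurIPS 2017.

[13] G. Pisier. Martingales with values in uniformly convex spaces. *Israel J. Math.* 20, 1975.

[14] R. P. Boas. *Entire Functions*, Chapter 11. Academic Press, 1954.

## A Theorems and Proofs

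In each construction, the test point $x$ consists of all the random variables that define $y,f,g$. Clicks are independent Bernoulli variables given $x$, and unused labels have $y_l=f_l=g_l=0$. The *trivial twins* are $y=0$ and $f=g=\varepsilon$ on $k$ labels; they have error $\varepsilon$.

**Lemma A.1.** *Let $p\ge2$ be even and $m\ge2$ be real. There is a finitely supported random triple $(Y,F,G)$ in $[0,1]^3$ such that:*

1. *$\mathbb E[Y^i\mathbf 1\{F=a\}]=\mathbb E[Y^i\mathbf 1\{G=a\}]$ for all $a$ and $0\le i\le p$;*
2. *$\mathbb E[Y\mid F]=F$ and $\mathbb E[Y\mid G]=G$;*
3. *$|G-Y|\le1/(2m)$ always;*
4. *$\Pr[|F-Y|\ge1/2]\ge(12m)^{-p}$.*

*Proof.* Choose an odd integer $K\in[pm,pm+2]$ and put $n=K-p-1$, which is even. Let $A_j=\prod_{i=1}^p(j+i)$, so that $0=A_{-1}<A_0<\dots<A_n\le K^p$.

*Step 1: a signed matrix.* For $0\le j\le n$, consider the divided difference on the $p+2$ nodes $0,j+1,\dots,j+p,K$. It gives node $v$ the weight $1/\prod_{w\ne v}(v-w)$ and annihilates polynomials of degree at most $p$. Multiply these weights by $KA_jA_{n-j}$ and call the result $T_j$. Because $p$ is even,
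$$T_j(K)=A_j,\qquad T_j(0)=-A_{n-j}.$$
For $1\le i\le p$,
$$|T_j(j+i)|=\frac{K\prod_{1\le h\le p,\,h\ne i}(j+h)(K-j-h)}{(i-1)!\,(p-i)!}\le\frac{K(K^2/4)^{p-1}}{(i-1)!\,(p-i)!}.$$
These $p$ absolute values sum to at most $K(K^2/2)^{p-1}/(p-1)!$.

Set $T_{-1}=T_{n+1}=0$ and define
$$\Delta(j,v)=T_j(v)-T_{j-1}(v),\qquad0\le j\le n+1,\quad0\le v\le K.$$
Each row annihilates polynomials of degree at most $p$, and each column sums to zero.

Call $\{j,\dots,j+p\}$ the band of row $j$. The only nonzero entries outside the bands are
$$\Delta(j,K)=A_j-A_{j-1}\quad(j\le n),\qquad\Delta(j,0)=A_{n-j+1}-A_{n-j}\quad(j\ge1).$$
All of them are positive. Thus the negative part $\Delta^-$ is supported on the bands.

*Step 2: masses.* The parts $\Delta^+$ and $\Delta^-$ have the same total mass $Z$. Columns $0$ and $K$ each have absolute sum $2A_n$, and each interior weight of $T_j$ enters two rows. Using $n+1\le K$, $p!\ge(p/e)^p$ and $p+1\le3^{p/2}$,
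$$Z\le\frac{K^{2p}}{2^{p-1}(p-1)!}+2K^p\le2K^p\Big[p\Big(\frac{eK}{2p}\Big)^p+1\Big]\le2K^p\Big(\frac{\sqrt3\,eK}{2p}\Big)^p.$$

Call an entry *far* if it is $(j,K)$ with $j\le n/2$, or $(j,0)$ with $j\ge n/2+1$. In a far entry, $v$ is at distance at least $K/2$ from the band centre $j+p/2$. By telescoping, the far entries have total mass $2A_{n/2}$.

The factors of $A_{n/2}$ pair up as $K/2\pm t$ with $t\le p/2\le K/4$. Hence $A_{n/2}\ge(\sqrt3K/4)^p$. Since $K/p\le3m/2$,
$$\frac{2A_{n/2}}Z\ge\Big(\frac p{2eK}\Big)^p\ge(3em)^{-p}.$$

*Step 3: the triple.* In row $j$, the first moment of $\Delta^-$ about the band centre is at most $p/2$ times the row's mass in absolute value. Cancel it by adding at most that row's mass at one end of the band. Add the same mass at the same place to $\Delta^+$.

The two resulting nonnegative matrices still differ by $\Delta$, and their common mass is at most $2Z$. Normalize them, and read entry $(j,v)$ as the prediction $(j+p/2)/K$ and the relevance $v/K$. Let the matrix from $\Delta^+$ be the law of $(F,Y)$ and the other be the law of $(G,Y)$. Their column sums agree, so they can be coupled with a common $Y$.

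Property 1 is the row condition on $\Delta$. Property 2 holds for $G$ by the correction, and then for $F$ by property 1. Property 3 follows from $p/(2K)\le1/(2m)$. Finally, the far entries have probability at least $\frac12(3em)^{-p}\ge(12m)^{-p}$. ∎

**Proof of Lemma 3.4(a).** If $\Psi\le34\varepsilon$, use the trivial twins. Otherwise put $\delta=\Psi/17$ and $m=\delta/\varepsilon>2$. Form $k$ groups of $\lceil(12m)^p\rceil$ labels each. On these labels let $(y_l,f_l,g_l)$ be independent copies of $2\delta(Y,F,G)$.

The number of labels used is
$$d\le2k(12m)^p\le k(17m)^p=k(\Psi/\varepsilon)^p\le L.$$
Each of the three vectors has sum at most $2\delta d\le k\Psi^{p+1}/\varepsilon^p\le s$. So the instance is valid.

The probability of any pattern of $r$ clicks on label $l$ is a polynomial in $y_l$ of degree $r\le p$. By property 1, the records agree on each label. Both records are products over labels, so $f$ and $g$ are twins. They are calibrated by property 2 and independence.

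Every error of $g$ is at most $\delta/m=\varepsilon$. Each group contains an error of $f$ of size at least $\delta$ with probability at least $1-1/e$. The norm $\|f-y\|_{(k)}$ is at least the mean of the $k$ group maxima. Therefore $\mathrm{XMAD}(f)\ge(1-1/e)\delta\ge\Psi/34$. ∎

**Lemma A.2.** *Let $r=1$. On at most $s$ labels, take independent finitely supported martingales $(Z^l_i)_{i=0}^n$ with values in $[0,1]$. Let $t$ be independent of them and uniform on $\mathbb Z_T$. Suppose that $\alpha_l,\beta_l:\mathbb Z_T\to\{0,\dots,n\}$ satisfy $\beta_l(t)\ge\max\{\alpha_l(t),\alpha_l(t+1)\}$. Then*
$$y_l=Z^l_{\beta_l(t)},\qquad f_l=Z^l_{\alpha_l(t)},\qquad g_l=Z^l_{\alpha_l(t+1)}$$
*define calibrated twins.*

*Proof.* The vectors $f$ and $g$ have the same law, since $t+1$ is also uniform. Given $t$ and $f$, the $y_l$ are independent with means $f_l$. So, given $f$, the clicks are independent Bernoulli variables with means $f_l$. The same argument applies to $g$. ∎

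**Proof of Lemma 3.4(b) and (c).** Given $a\in(0,1]$ and $n\ge1$, put $J=\lceil\sqrt n\rceil$. Let $Z$ be the symmetric random walk that starts at $a/2$, has steps $\pm a/(2J)$, and is absorbed at $0$ and $a$. By Chebyshev's inequality, it is absorbed by time $i$ with probability at most $i/J^2$. Consequently
$$\frac1n\sum_{i=0}^{n-1}\mathbb E|Z_{i+1}-Z_i|\ge\frac a{4J}\ge\frac a{8\sqrt n},\qquad|Z_n-Z_0|\le\frac a2.\tag{1}$$
Apply Lemma A.2 to independent copies of this walk.

(b) Use $k$ labels, with $a=b$ and $T=n=\lceil b/\varepsilon\rceil\le k$. Put $\alpha_l(t)=(t+l)\bmod n$ and $\beta_l(t)=\alpha_l(t)+1$.

Then $g_l=y_l$ unless $\alpha_l(t)=n-1$, which happens for at most $\lceil k/n\rceil\le2k/n$ labels. By (1), $\|g-y\|_{(k)}\le b/n\le\varepsilon$. On every label, the error of $f$ is a uniformly chosen increment of the walk. Since $n\le2b/\varepsilon$,
$$\mathrm{XMAD}(f)\ge\frac b{8\sqrt n}\ge\frac{\sqrt{\varepsilon b}}{12}=\frac\Gamma{12}.$$

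(c) Use $k$ groups of $h=\lfloor s/k\rfloor$ labels, with $a=1$, $n=\lceil1/(2h\varepsilon)\rceil$ and $T=hn$. For the label in position $i\in\{0,\dots,h-1\}$ of its group, and for $0\le t<T$, put
$$\alpha_l(t)=\min\{n,(t-in)_+\},\qquad\beta_l(t)=\min\{n,(t+1-in)_+\}.$$
Thus the walks in a group advance one after another.

Now $g=y$ unless $t=T-1$, so $\mathrm{XMAD}(g)\le1/(2T)\le\varepsilon$. In each group, $f$ lags $y$ by one uniformly chosen increment on a single label. So $\mathrm{XMAD}(f)\ge1/(8\sqrt n)$ by (1). Finally, $h\ge s/(2k)$ gives $n\le2\max\{1,k/(s\varepsilon)\}$, and the claim follows. ∎

**Proof of Lemma 3.4(d).** If $\varepsilon>1/r$, the trivial twins suffice, so assume $\varepsilon\le1/r$. It is enough to treat one label, because XMAD on $k$ independent copies equals the expected error of one copy.

Fix a real even Schwartz function $V$ whose Fourier transform $\int V(\theta)e^{-i\omega\theta}d\theta$ equals $1$ on $[-1,1]$. Put $V_r(\theta)=rV(r\theta)$. For $0<t\le1/r$ define
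$$\rho(\theta)=\frac{V_r(\theta+t)+V_r(\theta-t)}2-V_r(\theta)=\frac12\int_{-t}^t(t-|u|)\,V_r''(\theta+u)\,du .$$
The last expression gives, for an absolute $C\ge1$,
$$\int|\rho|\le Cr^2t^2\le C,\qquad\int|\theta|\,|\rho(\theta)|\,d\theta\le Crt^2 .$$

On $[-r,r]$ the Fourier transform of $\rho$ is $\cos(\omega t)-1$. Hence the positive measures
$$\tfrac12(\delta_t+\delta_{-t})+\rho^-d\theta\qquad\text{and}\qquad\delta_0+\rho^+d\theta$$
have the same Fourier transform on $[-r,r]$. In particular they have the same mass, which lies in $[1,1+C]$. Let $N_f$ and $N_g$ have these laws after normalization.

Take $\Theta$ independent and uniform modulo $2\pi$. With $\phi(\theta)=(1+\cos\theta)/2$, set
$$y=\phi(\Theta),\qquad f=\phi(\Theta+N_f),\qquad g=\phi(\Theta+N_g).$$
The angle $\Theta+N_f$ is uniform and independent of $N_f$. So for any polynomial $Q$ of degree at most $r$,
$$\mathbb E[Q(y)\mid\Theta+N_f=\theta]=\mathbb E\,Q(\phi(\theta-N_f)).$$
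Since $Q\circ\phi$ is a trigonometric polynomial of degree at most $r$, the right side is unchanged when $N_g$ replaces $N_f$. Thus $f$ and $g$ are twins.

Moreover $\mathbb E|g-y|\le\mathbb E|N_g|\le Crt^2$. The atoms at $\pm t$ give
$$\mathbb E|f-y|\ge\frac{2\sin(t/2)}{\pi(1+C)}.$$
Choosing $t=\sqrt{\varepsilon/(Cr)}\le1/r$ completes the proof. ∎

**Proof of Theorem 4.1.** By independence of the impressions,
$$\mathbb E[\ell_\tau(f,c)\mid x]=\sum_{l:\,f_l>\tau}\big[(f_l-y_l)^p-(\tau-y_l)^p\big].$$
Add $\sum_l(y_l-\tau)_+^p$, which does not depend on the model. As $p$ is even, the result is $D(f)=\sum_ld(f_l,y_l)$, where
$$d(a,u)=\begin{cases}(a-u)^p-(\tau-u)_+^p,&a>\tau,\\(u-\tau)_+^p,&a\le\tau.\end{cases}$$

For $a,u\ge0$,
$$(|a-u|-\tau)_+^p\ \le\ d(a,u)\ \le\ |a-u|^p\,\mathbf 1\{\max(a,u)>\tau\}.\tag{2}$$
This is immediate when $a,u\le\tau$, when $a,u>\tau$, and when $a\le\tau<u$. When $u\le\tau<a$, it follows from $(a-u)^p\ge(a-\tau)^p+(\tau-u)^p$.

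Apply the left side of (2) to the $k$ largest errors of $f$. Jensen's inequality, over these labels and then over $x$, gives
$$\mathbb E D(f)\ge k\,(\mathrm{XMAD}(f)-\tau)_+^p .$$

The $k$ largest errors of $g$ sum to at most $k\varepsilon$, and each is at most $b$. They contribute at most $k\varepsilon b^{p-1}=k\Gamma^p$ to $D(g)$. Every other error is at most $\varepsilon$, and at most $\min\{L,2s/\tau\}$ labels have $\max(g_l,y_l)>\tau$. By the right side of (2),
$$D(g)\le k\Gamma^p+\min\{L,2s/\tau\}\,\varepsilon^p .$$
Combine the two bounds with $\mathbb ED(f)\le\mathbb ED(g)+k\xi^p$ and take $p$-th roots. ∎

**Proof of Lemma 4.2.** A monomial $y_{l_1}\cdots y_{l_j}$ with $j\le r$ has the unbiased estimator $c^1_{l_1}\cdots c^j_{l_j}$. So every polynomial in $y$ of total degree at most $r$, with bounded coefficients depending on $f$, is the conditional expectation of a bounded loss. Below, $\mathrm{XMAD}(g)\le\varepsilon$, the model $f$ scores at least as well as $g$, and $X=\mathrm{XMAD}(f)$.

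*First bound.* Use the Brier loss. Separating the $k$ largest errors of $g$ from the rest gives
$$\|g-y\|_2^2\le(k+\|g-y\|_1)\,\|g-y\|_{(k)}\le3s\,\|g-y\|_{(k)}.$$
Hence $kX^2\le\mathbb E\|f-y\|_2^2\le\mathbb E\|g-y\|_2^2\le3s\varepsilon$.

*Second bound.* Let $n$ be the largest odd integer with $2n\le r+1$, so that $n\ge r/4$. Let $\mathsf T_n$ be the Chebyshev polynomial. Define $P$ by
$$P(0)=P'(0)=0,\qquad P''(u)=\Big(\frac{\mathsf T_n(u)}{nu}\Big)^2.$$
This is an even convex polynomial of degree $2n$.

The identity $|\mathsf T_n(\sin\theta)|=|\sin n\theta|$ gives $P''(u)\le\min\{1,(nu)^{-2}\}$ on $[-1,1]$, and $P''(u)\ge4/\pi^2$ for $|u|\le1/n$. Therefore
$$\tfrac15\min\{u^2,|u|/n\}\le P(u)\le2|u|/n\qquad(|u|\le1).$$

The polynomial $\sum_l[P(f_l-y_l)-P(y_l)]$ has degree at most $2n-1\le r$ in $y$, so it defines a score. By Jensen's inequality and $\|v\|_1\le L\|v\|_{(k)}$,
$$kP(X)\le\mathbb E\sum_lP(f_l-y_l)\le\mathbb E\sum_lP(g_l-y_l)\le\frac{2L\varepsilon}n.$$
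Thus $X\le10L\varepsilon/k+\sqrt{40L\varepsilon/(kr)}$.

*Third bound.* Let $m=\lceil\log_2L\rceil+2$. Let $W\in\mathbb R^L$ have independent coordinates with density proportional to $(\sin w/w)^{2m}$. The normalizing integral is at least $2\cdot4^{-m}$, so
$$\mathbb E(|W_l|-4)_+\le4^m\int_4^\infty w^{1-2m}dw\le1/L.$$
It follows that $\mathbb E\|W\|_\infty\le5$.

For a prediction $a\in\mathcal Y$ and $\eta>0$, put
$$h_a(z)=\min\{1,\|a-z\|_{(k)}\},\qquad H_a(z)=\mathbb E\,h_a(z+\eta W).$$
Then $|H_a-h_a|\le5\eta$, and $h_a(y)=\|a-y\|_{(k)}$ on $\mathcal Y$.

Bernstein's inequality [14] states that a bounded function $u$ on $\mathbb R$ with Fourier transform supported in $[-\sigma,\sigma]$ satisfies $\|u'\|_\infty\le\sigma\|u\|_\infty$. The density of $\eta W_l$ has Fourier transform supported in $[-2m/\eta,2m/\eta]$. The same therefore holds, in each coordinate, for $H_a$ and its partial derivatives. Applying the inequality repeatedly shows that every partial derivative of order $j$ is at most $(2m/\eta)^j$ in absolute value.

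Let $P_a$ be the Taylor polynomial of $H_a$ at $0$ of total degree $r$. Its coefficients are bounded and continuous in $a$. Since $\|y\|_1\le s$ on $\mathcal Y$,
$$|H_a(y)-P_a(y)|\le\frac{(2ms/\eta)^{r+1}}{(r+1)!}.$$
For $\eta=4ems/(r+1)$ this is at most $2^{-r-1}$. Altogether,
$$\big|P_a(y)-\|a-y\|_{(k)}\big|\le55ms/r.$$
The score $\mathbb E\,P_f(y)$ thus guarantees $X\le\varepsilon+110ms/r$. ∎

**Proof of Lemma 4.3.** The variables $U=(f,c^1,\dots,c^r)$ and $U'=(g,c^1,\dots,c^r)$ have the same law on a finite set $\Omega$. Their joint law is therefore a circulation on $\Omega$. So it is a mixture of uniform laws on the edges of directed cycles of length at most $|\Omega|$, loops included.

Draw a cycle from this mixture, start at a uniform vertex, and walk $M=|\Omega|!$ steps. This gives $U_0,\dots,U_M=U_0$, with each $(U_i,U_{i+1})$ distributed as $(U,U')$.

Take $N$ independent copies of the walk, and let $\mathbf U_i$ be their positions at time $i$. The values $\Phi_N(\mathbf U_i)$ cannot strictly decrease all the way around a cycle. Hence one of the $M$ equally likely events $\Phi_N(\mathbf U_i)\le\Phi_N(\mathbf U_{i+1})$ occurs, and $\gamma=1/M$ works. ∎

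**Proof of Theorems 3.1 and 3.2.** The lower bounds follow from Lemma 3.4 and the trivial twins. The upper bounds of Theorem 3.2 are Lemma 4.2.

For Theorem 3.1, apply Theorem 4.1 with $\xi=0$. The choice $\tau=0$ gives $\varepsilon(L/k)^{1/p}+\Gamma$. The choice $\tau=(s\varepsilon^p/k)^{1/(p+1)}$ gives $(1+2^{1/p})\tau+\Gamma\le3\tau+\Gamma$. Together with $\mathrm{XMAD}\le1$, these give $3\Psi+\Gamma$. ∎

**Proof of Corollary 3.3.** By the definition of $\Psi$,
$$\min\{1/\varepsilon,\Lambda^{1/(p+1)}\}\le\Psi/\varepsilon\le\Lambda^{1/p}.$$
If $R_r^{\rm unif}(\varepsilon)\le A\varepsilon$, then $\Psi/\varepsilon\le34A<1/\varepsilon$, so $\Lambda^{1/(p+1)}\le34A$. The lower bound on $r$ follows from $p\le r+1$.

If $r\ge\ln\Lambda$, then $\Psi\le e\varepsilon$ and $\Gamma\le k\varepsilon$, so $3\Psi+\Gamma\le(k+9)\varepsilon$. Part (b) is immediate from Theorem 3.2. ∎
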